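\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Pb}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{A short proof of the occupation time transform\\
for reflected spectrally positive L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}{\small
\noindent{\bf Abstract}\:\:
Starreveld, Bekker and Mandjes computed the double Laplace transform of the
occupation time of an alternating renewal process. From it they derived the
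transform of the time spent in $[0,\tau]$ by a spectrally positive L\'evy
process (not a subordinator) that starts at $\tau$ and is reflected at $0$.
We prove the L\'evy formula directly from one balance equation, which is
inverted on $[0,\tau]$ and then evaluated at two points. The proof needs no exit
or resolvent identity, no smoothness of scale functions, and no approximation
by processes of bounded variation. It extends to any initial level. We also
give a short pathwise proof of the renewal formula.
}\end{quotation}

\section{Introduction}

Let a process $X(\cdot)$ move between a set $A$ and its complement $B$, and let
\[
\alpha(t)=\int_0^t 1_{\{X(u)\in A\}}\,\dd u
\]
be its \emph{occupation time} of $A$. The laws of the variables $\alpha(t)$,
$t\ge0$, are determined by the double transform
\begin{equation}\label{double}
\int_0^\infty e^{-qt}\E e^{-\theta\alpha(t)}\,\dd t,\qquad q>0,\ \theta\ge0 .
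\end{equation}
The main result of Starreveld, Bekker and Mandjes \cite{SBM} is the evaluation
of \eqref{double}, and it comes in two forms. Theorem~3.1 of \cite{SBM} treats
alternating renewal processes, in terms of the joint transform of two
consecutive sojourn times. Theorem~3.4 of \cite{SBM} treats the motivating case
of a reflected spectrally positive L\'evy process with $A=[0,\tau]$, in terms of
scale functions. Nearly all of the difficulty lies in the second form.

\paragraph{Scope \& contributions}
We prove both theorems in full. Our main contribution is the proof of the
L\'evy formula. In \cite{SBM} it is obtained in three stages. First the renewal
formula is proved. Next, for input of bounded variation, the joint transform of
the sojourn times is computed from the exit theorem for reflected processes of
Avram, Kyprianou and Pistorius \cite{AKP}. Finally a general process is
approximated by processes of bounded variation, which requires convergence of
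the reflected paths, the occupation times and the scale functions.

Our proof uses none of these stages. We kill the process at rate $q+\theta$ in
$[0,\tau]$ and at rate $q$ above $\tau$, and write down the balance equation
for its expected occupation measure. Laplace inversion shows that on $[0,\tau]$
this measure is a multiple of $W^{(q+\theta)}(\dd x)$, where $W^{(q+\theta)}$
is the scale function. Two substitutions in the same equation give the multiple
and the total mass, and the total mass is \eqref{double}. The only
L\'evy-specific ingredients are the exponential martingale and the definition
of the scale function. No stopping time appears, and bounded and unbounded
variation are never distinguished.

The same computation covers an arbitrary initial level. We also recover the
transform for the unreflected process without the Tauberian theorem used in
\cite{SBM}. The central limit theorem and the large deviations result of
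\cite{SBM} are separate statements, and we do not revisit them.

\paragraph{Relation to existing literature}
Occupation times of unreflected spectrally one-sided processes were computed by
perturbing the levels in \cite{LanRZ} and by bounded variation approximation in
\cite{LoeRZ}. Loeffen \cite{Loe} obtains the overshoot identities needed in such
computations from the Meyer--It\^o formula and known resolvents. Li and
Palmowski \cite{LP} treat general level-dependent killing, also for reflected
processes up to a first passage time, by combining the classical fluctuation
identities with a Poisson argument; see \cite{NP} for killing by additive
functionals. Ivanovs \cite{Iva} proves the exit theorem of \cite{AKP} without
excursion theory, which simplifies the second of the three stages above. All
these approaches go through first passage problems.

The tools we use come from queueing theory and are not new. The balance equation
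is a discounted form of the Kella--Whitt identity \cite{KW}. Finding an unknown
constant by substituting a root of $\phi(s)=q$, with $\phi$ the Laplace
exponent, is the usual route to the workload at an exponential time; see
\cite{DM}. Closest to our argument is the work of Bekker, Boxma and Resing
\cite{BBR} on stationary workloads of queues whose L\'evy exponent changes at a
threshold. They invert a transform equation below the threshold, where the
unknown upper part does not contribute. We apply this device to a change in the
killing rate. Our proof of the renewal formula uses the same regeneration as
\cite{SBM}, but integrates over time before taking expectations, as is done for
independent sojourn times in \cite{Aki,GL}. We claim no new idea for it.

\paragraph{Organization}
Section~\ref{sec:model} introduces the two models and Section~\ref{sec:results}
states the results. The renewal formula is proved in Section~\ref{sec:renewal}.
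Section~\ref{sec:levy}, which does not depend on Section~\ref{sec:renewal},
contains the proofs for L\'evy processes. The appendix derives the balance
equation without stochastic calculus.

\section{Model and Applications}\label{sec:model}

\subsection{Model description}\label{sec:modelren}

In the renewal model $X(\cdot)$ starts in $A$ and stays there for a time $D_1$.
It then stays in $B$ for a time $U_1$, in $A$ for a time $D_2$, and so on. The
pairs $(D_i,U_i)$ are independent copies of a pair $(D,U)$ of nonnegative random
variables with $\Pb(D+U>0)>0$. The dependence between $D$ and $U$ is arbitrary.

\subsection{Spectrally positive L\'evy processes}\label{sec:modellevy}

In the L\'evy model $X(\cdot)$ is a L\'evy process with $X(0)=0$ and no negative
jumps. We exclude subordinators, for which the function $\psi$ and the scale
functions below are not defined. Nothing is assumed about the mean or the path
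variation. The Laplace exponent
\[
\phi(s)=\log\E e^{-sX(1)},\qquad s\ge0,
\]
is finite and convex, with $\phi(0)=0$ and $\phi(\infty)=\infty$. For $q>0$ we
write $\psi(q)$ for the unique positive root of $\phi(s)=q$.

The reflected process with initial level $w\ge0$ is
\[
Q(t)=w+X(t)+L(t),\qquad L(t)=\sup_{0\le u\le t}\big(-w-X(u)\big)^+ .
\]
The regulator $L(\cdot)$ is nondecreasing with $L(0)=0$, and it is continuous
because $X(\cdot)$ has no negative jumps. The measure $\dd L$ is carried by
$\{t:Q(t)=0\}$. We fix a level $\tau\ge0$, and in this model we put
\[
\alpha(t)=\int_0^t 1_{\{Q(u)\le\tau\}}\,\dd u .
\]

\section{Overview of results}\label{sec:results}

\subsection{Transform of $\alpha(t)$}

Write $L_1(a)=\E e^{-aD}$ and $L_{1,2}(a,b)=\E e^{-aD-bU}$.

\begin{theorem}[{\cite[Thm.~3.1]{SBM}}]\label{thm:renewal}
In the renewal model of Section~\ref{sec:modelren}, for $q>0$ and $\theta\ge0$,
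\begin{equation}\label{renewal}
\int_0^\infty e^{-qt}\E e^{-\theta\alpha(t)}\,\dd t
=\frac{1}{1-L_{1,2}(q+\theta,q)}
\left[\frac{1-L_1(q+\theta)}{q+\theta}
+\frac{L_1(q+\theta)-L_{1,2}(q+\theta,q)}{q}\right].
\end{equation}
\end{theorem}

\subsection{Spectrally positive L\'evy processes}

\paragraph{Scale functions}
For $p>0$ the scale function $W^{(p)}:\mathbb R\to[0,\infty)$ is the function
that vanishes on $(-\infty,0)$, is continuous and nondecreasing on $[0,\infty)$,
and satisfies
\begin{equation}\label{scale}
\int_0^\infty e^{-sx}W^{(p)}(x)\,\dd x=\frac1{\phi(s)-p},\qquad s>\psi(p);
\end{equation}
see \cite[Thm.~8.1]{Kyp}. We denote by $W^{(p)}(\dd x)$ the measure on
$[0,\infty)$ that gives mass $W^{(p)}(x)$ to $[0,x]$. It may have an atom at
$0$, and by \eqref{scale} its Laplace transform is $s/(\phi(s)-p)$. As in
\cite{SBM}, for $x\ge0$ we set
\begin{equation}\label{tilt}
W^{(\theta)}_{\psi(q)}(x)=e^{-\psi(q)x}\,W^{(q+\theta)}(x),\qquad
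Z^{(\theta)}_{\psi(q)}(x)=1+\theta\int_0^xW^{(\theta)}_{\psi(q)}(y)\,\dd y .
\end{equation}
Here these are only abbreviations; no change of measure is made.

\paragraph{Reflected process}
The following is the theorem whose proof is the point of this paper.

\begin{theorem}[{\cite[Thm.~3.4]{SBM}}]\label{thm:levy}
Let $X(\cdot)$ be a spectrally positive L\'evy process that is not a
subordinator, and let $Q(0)=\tau\ge0$. For $q>0$ and $\theta\ge0$,
\begin{equation}\label{levy}
\int_0^\infty e^{-qt}\E e^{-\theta\alpha(t)}\,\dd t
=\frac1q\,\frac{\psi(q)Z^{(\theta)}_{\psi(q)}(\tau)}
{\theta W^{(\theta)}_{\psi(q)}(\tau)+\psi(q)Z^{(\theta)}_{\psi(q)}(\tau)} .
\end{equation}
\end{theorem}

\begin{remark}
The statement in \cite{SBM} allows $q=0$, where the right-hand side of
\eqref{levy} has to be read as its limit in $[0,\infty]$ as $q\downarrow0$. That
case follows by monotone convergence on the left-hand side. The same applies to
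\eqref{renewal}.
\end{remark}

Only one term of the proof changes when the initial level differs from $\tau$.

\begin{proposition}\label{prop:start}
Let $X(\cdot)$, $\tau$, $q$ and $\theta$ be as in Theorem~\ref{thm:levy}, but let
$Q(0)=w\ge0$. With $y=(\tau-w)^+$,
\[
q\int_0^\infty e^{-qt}\E e^{-\theta\alpha(t)}\,\dd t
=1+\theta\int_0^yW^{(q+\theta)}(x)\,\dd x
-\frac{\theta\,e^{-\psi(q)w}\,W^{(q+\theta)}(\tau)\,Z^{(\theta)}_{\psi(q)}(y)}
{\theta W^{(\theta)}_{\psi(q)}(\tau)+\psi(q)Z^{(\theta)}_{\psi(q)}(\tau)} .
\]
\end{proposition}

\paragraph{Free process}
Sending $\tau$ to infinity in \eqref{levy} removes the barrier. This gives a
known formula of Sparre Andersen type, the first assertion of
\cite[Cor.~3.1]{SBM}.

\begin{corollary}\label{cor:free}
Let $X(\cdot)$, $q$ and $\theta$ be as in Theorem~\ref{thm:levy}, and let
$\alpha_\infty(t)=\int_0^t1_{\{X(u)\le0\}}\dd u$. Then
\[
\int_0^\infty e^{-qt}\E e^{-\theta\alpha_\infty(t)}\,\dd t
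=\frac1q\,\frac{\psi(q)}{\psi(q+\theta)} .
\]
\end{corollary}

In all proofs we write
\[
p=q+\theta,\qquad K(t)=e^{-qt-\theta\alpha(t)},
\]
so that the double transform \eqref{double} equals $\E\int_0^\infty K(t)\,\dd t$.

\section{Proof of Theorem \ref{thm:renewal}}\label{sec:renewal}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:renewal}}]
Let $J=\int_0^\infty K(t)\,\dd t\le1/q$. The function $K$ decays at rate $p$
during sojourns in $A$ and at rate $q$ during sojourns in $B$. Splitting the
integral at $D_1$ and $D_1+U_1$ therefore gives
\[
J=\frac{1-e^{-pD_1}}{p}+e^{-pD_1}\,\frac{1-e^{-qU_1}}{q}+e^{-pD_1-qU_1}J',
\]
where $J'$ is the same functional of $(D_i,U_i)_{i\ge2}$. Thus $J'$ has the law
of $J$ and is independent of $(D_1,U_1)$. Take expectations and solve for $\E J$,
using $L_{1,2}(p,q)<1$. The result is \eqref{renewal}.
\end{proof}

\section{Proofs of results on spectrally positive L\'evy processes}\label{sec:levy}

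Define a measure $\mu$ on $[0,\infty)$ and a constant $\ell$ by
\[
\mu(C)=\E\int_0^\infty K(t)\,1_{\{Q(t)\in C\}}\,\dd t,\qquad
\ell=\E\int_0^\infty K(t)\,\dd L(t).
\]
We want the total mass $m=\mu([0,\infty))$, which is at most $1/q$. The
following Kella--Whitt identity comes from integrating $K(t)e^{-sQ(t)}$ by
parts, and is proved in the appendix.

\begin{lemma}[Balance equation]\label{lem:balance}
Let $Q(0)=w$. Then $\ell<\infty$, and for every $s\ge0$,
\begin{equation}\label{balance}
\int_{[0,\infty)}\big(q+\theta1_{\{x\le\tau\}}-\phi(s)\big)\,e^{-sx}\,\mu(\dd x)
+s\ell=e^{-sw}.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:levy}}]
\emph{Inversion.} Let $\nu$ be the finite measure
$\delta_w+\theta\,\mu|_{(\tau,\infty)}$, and denote Laplace transforms by hats.
Since $q+\theta1_{\{x\le\tau\}}=p-\theta1_{\{x>\tau\}}$, equation
\eqref{balance} can be written as
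\[
\hat\mu(s)+\frac{\hat\nu(s)}{\phi(s)-p}=\ell\,\frac{s}{\phi(s)-p},
\qquad s>\psi(p).
\]
By \eqref{scale}, both sides are Laplace transforms of nonnegative measures on
$[0,\infty)$. Two such measures coincide if their transforms are finite and
equal for all large $s$ \cite[Section~XIII.1]{Fel}. Hence
\begin{equation}\label{inverted}
\mu(\dd x)+\Big(\int W^{(p)}(x-z)\,\nu(\dd z)\Big)\dd x=\ell\,W^{(p)}(\dd x).
\end{equation}
As $w=\tau$, the measure $\nu$ is carried by $[\tau,\infty)$, so the density in
parentheses vanishes for $x<\tau$. Therefore
\begin{equation}\label{key}
\mu(\dd x)=\ell\,W^{(p)}(\dd x)\qquad\text{on }[0,\tau].
\end{equation}

\emph{Two substitutions.} Put $s=\psi(q)$ in \eqref{balance}. Then
$q-\phi(s)=0$, so only the restriction of $\mu$ to $[0,\tau]$ remains. By
\eqref{key}, an integration by parts and \eqref{tilt},
\begin{equation}\label{ell}
e^{-\psi(q)\tau}
=\ell\,\Big(\psi(q)+\theta\int_{[0,\tau]}e^{-\psi(q)x}\,W^{(p)}(\dd x)\Big)
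=\ell\,\Big(\theta W^{(\theta)}_{\psi(q)}(\tau)
+\psi(q)Z^{(\theta)}_{\psi(q)}(\tau)\Big).
\end{equation}
Now put $s=0$ in \eqref{balance}. By \eqref{key} and \eqref{ell},
\[
qm=1-\theta\,\ell\,W^{(p)}(\tau)
=1-\frac{\theta W^{(\theta)}_{\psi(q)}(\tau)}
{\theta W^{(\theta)}_{\psi(q)}(\tau)+\psi(q)Z^{(\theta)}_{\psi(q)}(\tau)},
\]
which is \eqref{levy}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:start}}]
Equation \eqref{inverted} holds for every $w$, and on $[0,\tau]$ it reads
$\mu(\dd x)=\ell\,W^{(p)}(\dd x)-W^{(p)}(x-w)\,\dd x$. The substitutions
$s=\psi(q)$ and $s=0$ in \eqref{balance} now give
\begin{align*}
e^{-\psi(q)w}Z^{(\theta)}_{\psi(q)}(y)
&=\ell\,\Big(\theta W^{(\theta)}_{\psi(q)}(\tau)
+\psi(q)Z^{(\theta)}_{\psi(q)}(\tau)\Big),\\
qm&=1+\theta\int_0^yW^{(p)}(x)\,\dd x-\theta\,\ell\,W^{(p)}(\tau).
\end{align*}
Eliminating $\ell$ proves the claim.
\end{proof}

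\begin{proof}[\textbf{Proof of Corollary \ref{cor:free}}]
We may assume $\theta>0$. Write $Z=Z^{(\theta)}_{\psi(q)}$, so that \eqref{levy}
reads
\[
qm=\frac{\psi(q)}{\psi(q)+Z'(\tau)/Z(\tau)} .
\]
With $Q(0)=\tau$ we have $\alpha(t)=\alpha_\infty(t)$ as soon as
$\tau\ge-\inf_{u\le t}X(u)$. By dominated convergence, as $\tau\to\infty$ the
mass $m$ tends to the required transform, which is at least $1/p$. Hence $Z'/Z$
has a finite limit $c$. Then $x^{-1}\log Z(x)\to c$, so $c$ is the abscissa of
convergence of the Laplace transform of $Z$. By \eqref{scale} and \eqref{tilt},
\[
\int_0^\infty e^{-sx}Z(x)\,\dd x
=\frac1s\Big(1+\frac{\theta}{\phi(s+\psi(q))-p}\Big),\qquad s>\psi(p)-\psi(q).
\]
This is finite, and it tends to infinity as $s\downarrow\psi(p)-\psi(q)$. Thus
$c=\psi(p)-\psi(q)$, and $qm\to\psi(q)/\psi(p)$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:balance}}]
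Fix $s\ge0$ and $T>0$. We have $K(t)e^{-sQ(t)}=M(t)V(t)$, where
\[
M(t)=e^{-sX(t)-\phi(s)t},\qquad V(t)=e^{\phi(s)t}\,K(t)\,e^{-sw-sL(t)} .
\]
The process $M$ is a right-continuous martingale with $M(0)=1$. It is square
integrable because $\phi(2s)<\infty$, so $\sup_{t\le T}M(t)$ is integrable by
Doob's inequality. The process $V$ is adapted and continuous, and it is
$e^{\phi(s)t}$ times a nonincreasing process with values in $(0,1]$. Hence $V$
and its total variation on $[0,T]$ are bounded by a deterministic constant.

With $t_k=kT/n$, the martingale property gives
$\E[M(t_k)V(t_{k-1})]=\E[M(t_{k-1})V(t_{k-1})]$. By telescoping and then
dominated convergence,
\[
\E[M(T)V(T)]-e^{-sw}=\E\sum_{k=1}^nM(t_k)\big(V(t_k)-V(t_{k-1})\big)
\;\xrightarrow[n\to\infty]{}\;\E\int_0^TM(t)\,\dd V(t).
\]
The chain rule for continuous functions of bounded variation gives
\[
\dd V(t)=-V(t)\Big[\big(q+\theta1_{\{Q(t)\le\tau\}}-\phi(s)\big)\,\dd t
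+s\,\dd L(t)\Big].
\]
Since $\dd L$ is carried by $\{t:Q(t)=0\}$, we obtain
\begin{multline*}
\E\int_0^T\big(q+\theta1_{\{Q(t)\le\tau\}}-\phi(s)\big)K(t)\,e^{-sQ(t)}\,\dd t
+\E\int_0^Ts\,K(t)\,\dd L(t)\\
=e^{-sw}-\E\big[K(T)e^{-sQ(T)}\big].
\end{multline*}
Let $T\to\infty$. Because $K(t)e^{-sQ(t)}\le e^{-qt}$, the right-hand side tends
to $e^{-sw}$ and the first term on the left tends to the finite integral in
\eqref{balance}. For $s>0$ the second term increases to $s\ell$, which shows
that $\ell<\infty$, and for $s=0$ it vanishes. This proves \eqref{balance}.
\end{proof}

\end{document}
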